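\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{Reconstruction of Line Spectra Without Frequency Separation by m$^2$OLS with Large Single-Peak Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The modified multiple orthogonal least squares (m$^2$OLS) algorithm preselects $N$ columns by correlation and keeps $L$ of them. It was designed for correlated measurement matrices, but its published guarantee needs nearly orthogonal columns. On a finely oversampled Fourier matrix, its $L$ choices are typically near duplicates taken from one correlation peak. This paper proves that such duplicates are useful. Consider a sum of $K$ sinusoids with arbitrary amplitudes and arbitrarily close frequencies, and let $L$ be a suitable polynomial, of high degree, in $K$ and $\log(1/\epsilon)$. If every iteration selects from a single peak of nearly maximal height, then $O(K\log(K/\epsilon))$ iterations reconstruct the signal with relative error $\epsilon$. For bandwidth $B$, a single draw of $\mathrm{poly}(K,\log(1/\epsilon))\log B$ random samples serves all such signals, and noise is amplified by at most $\mathrm{poly}(K,\log(1/\epsilon))$. The original selection rule has the single-peak property for almost every measurement vector, on all grids finer than a threshold depending on that vector. A local form of the preselection has it for every measurement vector on an explicit grid. The estimate is the unpruned least squares fit, and the frequencies themselves are not identified. In contrast, taking one column from each approximate peak can require on the order of $\epsilon^{-2}$ iterations for a single sinusoid.
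\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, m$^2$OLS, generalized OMP, coherent dictionaries, line spectra
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Greedy algorithms for compressive sensing explain a measurement vector by a few columns of a matrix $\bm\Phi$, which they collect iteratively. Orthogonal matching pursuit (OMP)~\cite{tropp2007} adds the column best correlated with the residual, and generalized OMP (gOMP)~\cite{wang2012} adds the $L$ best. Orthogonal least squares (OLS) ranks columns by the decrease they cause in the residual, which helps when they are correlated~\cite{soussen2013}, and multiple OLS~\cite{wang2017} takes $L$ columns at a time by this rule. Mukhopadhyay, Satpathi and Chakraborty~\cite{m2ols} combined the two rankings in m$^2$OLS. They proved recovery of $K$-sparse vectors when a restricted isometry constant of $\bm\Phi$ is below $\sqrt L/(\sqrt{K+L}+\sqrt L)$. Strongly correlated matrices, which motivated the algorithm, violate this condition and were studied by simulation.

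A basic correlated matrix in signal processing is the oversampled Fourier matrix. Its neighbouring columns are almost parallel, so a rule that takes the $N$ largest correlations tends to return $N$ copies of nearly the same column. This is usually treated as a defect, and coherence inhibition~\cite{duarte2013} and band exclusion~\cite{fannjiang2012} are designed to prevent it. The recovery guarantees for greedy methods in~\cite{fannjiang2012,eftekhari2015,han2022} assume separated frequencies, and the exact recovery theory of~\cite{elvira2019} does not cover sinusoids. Without separation, general greedy theory gives an error of order $j^{-1/2}$ after $j$ iterations, relative to the $\ell_1$ norm of the amplitudes~\cite{devore1996,nomp}. The faster rates obtained from metric entropy~\cite{lisiegel} begin only when $j$ is comparable to the bandwidth.

Some separation is needed to estimate the frequencies stably~\cite{moitra2015}. Chen, Kane, Price and Song~\cite{ckps} showed that none is needed to estimate the \emph{signal}; see~\cite{cai2026} for recent improvements. Their algorithm multiplies the signal by a specially designed window, locates clusters of frequencies by hashing, and fits a modulated polynomial to each cluster.

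In this paper we show that multiple selection achieves separation-free reconstruction directly on the raw samples. Suppose that each iteration takes its $L$ columns from one peak of nearly maximal height, where $L$ is a sufficiently large polynomial in $K$ and $\log(1/\epsilon)$. Then $O(K\log(K/\epsilon))$ iterations give relative error $\epsilon$, under an isometry condition that random samples satisfy. Neither $L$ nor the number of iterations depends on the bandwidth, the amplitudes or the gaps between frequencies. We prove the single-peak property for m$^2$OLS and gOMP with generic data and sufficiently fine grids, and give a local preselection that always has it. We also show that the conclusion is false for $L=1$. The polynomial bounding $L$ has high degree, so the result explains a mechanism and does not prescribe practical parameters.

\section{Preliminaries}
\label{sec:prelim}
The letters $C,c$ denote positive absolute constants which may change from line to line. Logarithms are natural. For functions on $[-1,1]$ put
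\begin{align*}
\inprod fg=\frac12\int_{-1}^1f\bar g\,dt,\qquad a_z(t)=e^{izt},\qquad \hat f(z)=\frac12\int_{-1}^1f(t)e^{-izt}dt .
\end{align*}
Thus $\int_\real|\hat f|^2=\pi\norm f^2$ and $\|\hat f\|_\infty:=\sup_\real|\hat f|\le\norm f$.

For a finite multiset $S$ of real numbers, $V_S$ is the span of the functions $t^la_s$, where $s\in S$ and $l$ is less than the multiplicity of $s$. Its dimension is $|S|$, and it is invariant under $D=-i\,d/dt$. We write $P_S$ for the orthogonal projection onto $V_S$, $Q_S=I-P_S$, and $S+S'$ for the union with multiplicities added. A function $f$ is orthogonal to $V_S$ exactly when $\hat f$ vanishes on $S$, counting multiplicity.

The signal and the measurements are
\begin{align*}
x=\sum_{\nu\in T}x_\nu a_\nu,\quad |T|=K,\qquad \bm y=\Psi x+\bm e\in\cplx^m,
\end{align*}
where $T\subset[-B,B]$ is a set and $\Psi:C[-1,1]\to\cplx^m$ is linear and continuous. The measurement matrix $\bm\Phi$ has the columns $\bm\phi_\omega=\Psi a_\omega$ for $\omega$ in the grid $\Omega=h\mathbb Z\cap[-B,B]$, where $h\le1/4$. The set $T$ need not lie on the grid. We write $\Pi_S$ for the orthogonal projection of $\cplx^m$ onto $\Psi V_S$, and $\Pi_S^\perp=I-\Pi_S$.

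Following~\cite{candes2011}, let $\delta_R$ be the least constant such that
\begin{align*}
(1-\delta_R)\norm g^2\le\norm{\Psi g}^2\le(1+\delta_R)\norm g^2
\end{align*}
for all $g\in V_S$ and all multisets $S\subset[-B,B]$ with $|S|\le R$. This is a condition on $\Psi$ alone. The ordinary isometry constant of order two of $\bm\Phi$ approaches at least $1$ as $h\to0$, whatever $\Psi$ is. Noise is measured by
\begin{align*}
\norm{\bm e}_*=\sup_S\norm{\Pi_S\bm e}\le\norm{\bm e},
\end{align*}
with the supremum over the same multisets.

Values at the ends of the interval are central to the analysis. Put
\begin{align*}
\partial g=(g(1),g(-1)),\qquad [p,q]=-\tfrac i2(p_1\bar q_1-p_2\bar q_2),\qquad u_S(z)=\partial(Q_Sa_z).
\end{align*}
For smooth $f,g$, integration by parts gives $\inprod{Df}g-\inprod f{Dg}=[\partial f,\partial g]$. Since $DQ_Sf-Q_SDf\in V_S$, it follows that
\begin{align}
\label{eq:green}
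\inprod{Q_SDf}{Q_Sg}-\inprod{Q_Sf}{Q_SDg}=[\partial Q_Sf,\partial Q_Sg].
\end{align}
In particular, for real $\omega$,
\begin{align}
\label{eq:value}
\rho=Q_S(D-\omega)f\quad\Longrightarrow\quad\hat\rho(\omega)=[\partial Q_Sf,u_S(\omega)].
\end{align}

\section{The Algorithm}
\label{sec:algorithm}
\begin{table}[ht!]
\centering
\begin{tabular}{p{12cm}}
\hline
\textbf{Input:} $\bm y$, $\bm\Phi$, integers $N\ge L$, number of iterations $J$.\\
\textbf{Initialize:} $T^0=\emptyset$, $\bm r^0=\bm y$.\\
\textbf{For} $j=1,\dots,J$, with $c_j(\omega)=\inprod{\bm r^{j-1}}{\bm\phi_\omega}$:\\
\quad\emph{Preselect:} let $\Gamma^j$ be $N$ points of $\Omega$ with the largest values of $|c_j|$.\\
\quad\emph{Identify:} let $Z^j$ be $L$ points $\omega\in\Gamma^j$ with the smallest values of $\|\Pi^\perp_{T^{j-1}\cup\{\omega\}}\bm y\|$.\\
\quad\emph{Augment:} $T^j=T^{j-1}\cup Z^j$.\\
\quad\emph{Estimate:} let $x^j$ minimize $\norm{\bm y-\Psi g}$ over $g\in V_{T^j}$.\\
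\quad\emph{Update:} $\bm r^j=\bm y-\Psi x^j$.\\
\textbf{Output:} $x^J$.\\
\hline
\end{tabular}
\caption{m$^2$OLS on an oversampled Fourier matrix}
\label{tab:alg}
\end{table}
Table~\ref{tab:alg} gives the iteration of~\cite{m2ols}; the case $N=L$ is gOMP. We use it with a fixed number of iterations and with $L>K$, whereas~\cite{m2ols} assumes $L\le K$. We also omit the final pruning to $K$ columns.

Throughout, $R=2JL$. A \emph{batch with centre $s$} is a set of $L$ frequencies within distance $R^{-2}$ of $s$. For $0<\gamma\le1$, iteration $j$ is \emph{$\gamma$-peaked} if $Z^j$ is a batch whose centre $s\in\Omega$ satisfies
\begin{align*}
|c_j(s)|\ge\gamma\max_{\omega\in\Omega}|c_j(\omega)|.
\end{align*}
This definition makes sense for any rule that produces the sets $Z^j$.

By \emph{local preselection} we mean taking for $\Gamma^j$ the $N$ grid points nearest to one maximizer of $|c_j|$. If $Nh\le R^{-2}$, it makes every iteration $1$-peaked for every $\bm y$. The original preselection is treated in Theorem~\ref{thm:generic}.

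\subsection{Lemmas (Existing)}
We use four known results.
\begin{lem}[Theorem 2.3 of~\cite{erdelyi}]
\label{lem:sup}
If $g\in V_S$, then $\max_{[-1,1]}|g|\le\frac\pi2|S|\norm g$.
\end{lem}
The cited statement has distinct frequencies; repeated ones follow by taking limits.
\begin{lem}[Bernstein's inequality~\cite{boas}]
\label{lem:bernstein}
For $f\in L^2[-1,1]$, $\|\hat f'\|_\infty\le\|\hat f\|_\infty$.
\end{lem}
\begin{lem}[Matrix Chernoff bound~\cite{tropp2012}]
\label{lem:chernoff}
Let $\bm v_1,\dots,\bm v_m\in\cplx^R$ be i.i.d., with $\mathbb E\,\bm v_l\bm v_l^*=I$ and $\norm{\bm v_l}^2\le b$. For $0<\delta<1$, the probability that $\|m^{-1}\sum_l\bm v_l\bm v_l^*-I\|>\delta$ is at most $2Re^{-\delta^2m/(3b)}$.
\end{lem}
\begin{lem}[Discrepancy, Chapter 2 of~\cite{kuipers}]
\label{lem:disc}
Let $\theta_l$ be the fractional part of $l(1+\sqrt5)/2$. Among any $d$ consecutive integers $l$, the number with $\theta_l$ in a given interval $I\subset[0,1)$ is $d|I|+O(\log 2d)$, with an absolute constant.
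\end{lem}

\section{Signal Recovery Using the m$^2$OLS Algorithm}
\label{sec:recovery}
Correlation peaks of the residual need not lie near the true frequencies. The ends of the observation interval produce slowly decaying sidelobes, and earlier selections can enlarge them. Our first step is therefore a bound on endpoint values.

A sum of $k$ exponentials with unit norm can have endpoint values of order $k$~\cite{erdelyi}. The next lemma reduces this to order $\sqrt k$ for a Gram--Schmidt function, whatever the frequencies. The Legendre polynomials show that this order is optimal.

\begin{lem}
\label{lem:endpoint}
For every real multiset $S$, every $k\ge|S|+1$ and every real $\omega_0$,
\begin{align}
\label{eq:endpoint}
|u_S(\omega_0)|^2\le120\,k\norm{Q_Sa_{\omega_0}}^2,\qquad\int_{\omega_0-k}^{\omega_0+k}|u_S(\omega)|^2d\omega\le Ck.
\end{align}
\end{lem}
\begin{proof}
Write $Q=Q_S$ and $u_S=(E,F)$; both components are entire. Let $z=\omega_0-iy$ with $y>0$. By \eqref{eq:green},
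\begin{align}
\label{eq:diag}
|E(z)|^2-|F(z)|^2=4y\norm{Qa_z}^2>0.
\end{align}
So $\Theta=F/E$ is analytic and $|\Theta|<1$ in the lower half plane. For fixed $S$ we have $\max|P_Sa_z|=O(e^y/y)$, and hence $\Theta(z)\to0$ as $y\to\infty$.

The map $f^\sharp(t)=\overline{f(-t)}$ commutes with $Q$ and sends $a_z$ to $a_{\bar z}$. Hence $u_S(\bar z)=(\overline{F(z)},\overline{E(z)})$, and $F=\bar E$ on $\real$. Apply \eqref{eq:green} to $a_z$ and $a_{\bar\zeta}$ and let $\zeta\to z$. This gives
\begin{align}
\label{eq:wronskian}
\inprod{Qa_z}{Qa_{\bar z}}=\tfrac i2(EF'-FE')(z),
\end{align}
an identity that also holds for real $z$. With $\psi=Qa_z/\norm{Qa_z}$, equations \eqref{eq:diag} and \eqref{eq:wronskian} yield
\begin{align}
\label{eq:hyperbolic}
\frac{2y|\Theta'(z)|}{1-|\Theta(z)|^2}=|\langle\psi,\psi^\sharp\rangle|.
\end{align}

We show that $\psi$ lies mostly on $t>0$ when $y$ is large. Let $(\alpha,\beta)=u_S(z)/\sqrt{|E(z)|^2-|F(z)|^2}$, so that $|\alpha|^2-|\beta|^2=1$, and put $G=\alpha F-\beta E$. For real $\omega$, \eqref{eq:green} and \eqref{eq:wronskian} give
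\begin{align*}
\hat\psi(\omega)=\frac{i\sqrt y\,G(\omega)}{\omega-z},\qquad-\im(G'\bar G)(\omega)=\norm{Qa_\omega}^2=1-\norm{P_Sa_\omega}^2.
\end{align*}
By Plancherel's identity, $\int\norm{P_Sa_\omega}^2d\omega=\pi|S|$. Therefore
\begin{align*}
\inprod{t\psi}\psi=-\frac1\pi\int\im\big(\hat\psi'\overline{\hat\psi}\big)
=\frac1\pi\int\frac{y\,(1-\norm{P_Sa_\omega}^2)}{|\omega-z|^2}d\omega+\frac1\pi\int|\hat\psi|^2\im\frac1{\omega-z}\,d\omega\ge1-\frac{|S|}y-\frac1y .
\end{align*}
The energy of $\psi$ on $t<0$ is thus at most $\inprod{(1-t)\psi}\psi\le k/y$. Consequently \eqref{eq:hyperbolic} is at most $\min\{1,2\sqrt{k/y}\}$. Integrating in $y$ from infinity gives, for $y\le4k$,
\begin{align}
\label{eq:theta}
\log\frac{1+|\Theta(z)|}{1-|\Theta(z)|}\le\int_y^\infty\min\{1,2\sqrt{k/v}\}\frac{dv}v=\log\frac{4k}y+2.
\end{align}
By \eqref{eq:diag},
\begin{align*}
\frac{|u_S(z)|^2}{\norm{Qa_z}^2}=4y\,\frac{1+|\Theta(z)|^2}{1-|\Theta(z)|^2}\le16e^2k.
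\end{align*}
Letting $y\to0$ proves the first claim.

For the second, take $y=k$. On $\real$ we have $|E|\le(|\alpha|+|\beta|)|G|$, and $(|\alpha|+|\beta|)^2\le4e^2$ by \eqref{eq:theta}. Finally, $\int|\hat\psi|^2=\pi$ gives $\int_{\omega_0-k}^{\omega_0+k}|G|^2\le2\pi k$.
\end{proof}

We now state the recovery results. Let $0<\epsilon\le1/2$ and $0<\gamma\le1$, and let $C_*$ be a sufficiently large absolute constant. The conditions on the algorithm are
\begin{align}
\label{eq:parameters}
J\ge11K\log(R/\epsilon),\qquad L\ge C_*K^{12}J^{14}\gamma^{-8},\qquad R=2JL.
\end{align}
They can be met with $J=O(K\log(K/(\gamma\epsilon)))$ and $L=O(J^{26}\gamma^{-8})$. The conditions on the measurements and the signal are
\begin{align}
\label{eq:model}
\delta_R\le1/R,\qquad T\subset[-B+R^2,\,B-R^2].
\end{align}
The second only asks that the grid extend somewhat beyond the spectrum.

\begin{thm}
\label{thm:noiseless}
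Assume \eqref{eq:parameters}, \eqref{eq:model} and $\bm e=\bm0$. If all $J$ iterations are $\gamma$-peaked, then $\norm{x-x^J}\le\epsilon\norm x$.
\end{thm}
\begin{thm}
\label{thm:noisy}
Assume \eqref{eq:parameters} and \eqref{eq:model}, and let $\bm e$ be arbitrary. If all $J$ iterations are $\gamma$-peaked, then
\begin{align}
\label{eq:main}
\norm{x-x^J}\le\epsilon\norm x+R\norm{\bm e}_*.
\end{align}
\end{thm}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:main}.
\end{proof}

The next two results verify the hypotheses.
\begin{thm}
\label{thm:generic}
Let $N\ge L\ge2$ and $\delta_R<1$. For Lebesgue almost every $\bm y\in\cplx^m$ there is $h_0>0$, depending on $\bm y$, $\Psi$ and the parameters, such that for every $h<h_0$ all $J$ iterations of Table~\ref{tab:alg} are $1$-peaked.
\end{thm}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}
\begin{thm}
\label{thm:sampling}
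Let $B\ge1$ and $0<\beta\le1/2$. Let $(\Psi g)_l=g(t_l)/\sqrt m$, where $t_1,\dots,t_m$ are independent and uniform on $[-1,1]$. If $m\ge CR^5\log(BR/\beta)$, then $\delta_R\le1/R$ with probability at least $1-\beta$. Given such sample times, if $\sqrt m\,\bm e$ has independent circular Gaussian entries of variance $\sigma^2$, then with probability at least $1-\beta$,
\begin{align*}
\norm{\bm e}_*^2\le C\sigma^2R\log(BRm/\beta)/m.
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

Under \eqref{eq:parameters} with $\gamma=1$ and \eqref{eq:model}, the bound \eqref{eq:main} therefore holds in two settings. With local preselection and $Nh\le R^{-2}$, it holds for all signals and all noise vectors at once. With the original m$^2$OLS or gOMP rule, it holds for almost every $\bm y$ when $h<h_0$. We have no explicit bound on $h_0$, and the exceptional set contains data with tied peaks, as occurs for real-valued samples. In white noise, the squared noise term in \eqref{eq:main} decays as $1/m$ up to a logarithm.

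Unlike the bounds of~\cite{devore1996,nomp}, ours is relative to $\norm x$, which can be arbitrarily smaller than $\sum|x_\nu|$ when frequencies are close. The number of columns is also polylogarithmic in $1/\epsilon$ instead of polynomial. The algorithm of~\cite{ckps} remains better in running time and in its constant factor on adversarial noise. Its guarantee is for each fixed signal and uses structured samples, whereas here one set of uniformly random samples serves all signals.

The proof does not show that a correct frequency is selected in each iteration, as the proof in~\cite{m2ols} does. It shows that, until the target accuracy is reached, each batch halves the distance from \emph{some} element $f\in V_T$ to the selected space. Suppose, for example, that the peak $s$ is far from $T$, and let $\mu$ be its height and $f=(D-s)^{-1}x$. After the batch is added, the distance of $f$ is $O(K\mu/L)$ up to a negligible term, by rational interpolation. Before it is added, \eqref{eq:value} and Lemma~\ref{lem:endpoint} bound that distance below by a multiple of $\mu/(\sqrt{KR}\,|u_S(s)|)$. Because the earlier selections also came in batches, $u_S$ solves a differential equation with slowly varying coefficients. This improves the bound $|u_S(s)|^2\le CR$ by a power of $L$, and the distance must drop. A determinant on $V_T$ then limits the number of iterations.

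Several ingredients are classical. Identities \eqref{eq:diag} and \eqref{eq:wronskian} belong to the theory of de Branges spaces~\cite{debranges}. The differential equation is of the kind found in~\cite{jmms,chenismail}, and the use of such an equation to bound orthogonal functions follows Bonan and Clark~\cite{bonan}. The interpolation uses the Hermite--Walsh contour formula~\cite{walsh}. Approximation of a frequency cluster by a modulated polynomial is a main step in~\cite{ckps}.

\section{Comparative Analysis of Single and Multiple Selection}
\label{sec:comparison}
Each iteration makes one correlation pass through $\bm\Phi$. For fixed $\gamma$, Theorem~\ref{thm:noiseless} uses $O(K\log(K/\epsilon))$ passes and $\mathrm{poly}(K,\log(1/\epsilon))$ columns. With one column per peak, both counts can be exponentially larger as functions of $\log(1/\epsilon)$.

\begin{thm}
\label{thm:single}
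There are absolute constants $\gamma_0,c,C>0$ with the following property. Let $L=1$, $R=2J\ge C$, $\delta_R\le1/R$ and $B\ge R^2+2$, and let $\pi/h$ be an integer. For $x=a_{\pi/2}$ and $\bm e=\bm0$, there is a sequence of $J$ selections, all $\gamma_0$-peaked, such that
\begin{align*}
\norm{x-x^j}\ge c\,j^{-1/2}\norm x\qquad(1\le j\le J).
\end{align*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}
Theorem~\ref{thm:noiseless} applies with the same $\gamma_0$. The difference between the two results is thus due to the extra columns taken from each peak, which band exclusion would discard. Theorem~\ref{thm:single} concerns approximate maximizers and makes no assertion about OMP with exact maximization.

\section{Conclusion}
We have shown that large batches of near-duplicate columns, each taken from one high correlation peak, let a greedy algorithm reconstruct line spectra without a separation condition. This covers m$^2$OLS and gOMP for generic data on sufficiently fine grids, and a locally preselecting version for all data. The analysis assumes exact arithmetic, and we report no simulations. It does not cover small $L$, batches spread over several peaks, or recovery within a constant factor of the noise level.

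\appendices
\section{Proofs of Theorem~\ref{thm:noiseless} and Theorem~\ref{thm:noisy}}
\label{app:main}
It suffices to prove Theorem~\ref{thm:noisy}. Lemmas~\ref{lem:division} and~\ref{lem:resolvent} are general. The later lemmas assume \eqref{eq:parameters}, and the constants $C$ in them do not depend on $C_*$.

\subsubsection{Two tools}
\begin{lem}
\label{lem:division}
(a) Let $f\perp V_Z$, $|Z|=l$ and $p_Z(\omega)=\prod_{s\in Z}(\omega-s)$. Then $\hat f=p_Z\hat g$ for some $g$ with $\norm g\le(2^l/l!)\norm f\le(2e/l)^l\norm f$.

(b) If $S'$ is obtained by moving each point of $S$ by at most $w$, then $\norm{P_S-P_{S'}}\le2|S|w$.
\end{lem}
\begin{proof}
If $\hat f(s)=0$, the function $g(t)=i\int_{-1}^te^{is(t-v)}f(v)\,dv$ satisfies $(D-s)g=f$ and $\partial g=0$. So $\hat f=(\omega-s)\hat g$. After $l$ such steps, $|g|$ is bounded by the convolution of $|f|$ with the kernel $t^{l-1}/(l-1)!$ on $[0,2]$. Young's inequality gives (a).

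For (b), move one point $s$ to $s'$. If $f\perp V_S$ and $g$ is obtained by one step, then $f+(s-s')g$ has transform $(\omega-s')\hat g$ and is orthogonal to $V_{S'}$. Thus $\norm{P_{S'}Q_S}\le2|s-s'|$, and the same holds for $\norm{P_SQ_{S'}}$. The larger of these two norms equals $\norm{P_S-P_{S'}}$. Now move the points one at a time.
\end{proof}

\begin{lem}
\label{lem:resolvent}
Let $|U|=d$, $k\ge|S|+d$ and $X=V_{S+U}\ominus V_S$.

(a) Every $g\in X$ satisfies $|\partial g|^2\le120\,dk\norm g^2$.

(b) In a suitable orthonormal basis, the operator $A=Q_SD$ on $X$ is a diagonal matrix with entries $U$ plus a matrix of norm at most $60dk$. Hence $\norm{(A-\zeta)^{-1}}\le2/\dist(\zeta,U)$ whenever $\dist(\zeta,U)\ge120dk$.
\end{lem}
\begin{proof}
Add the points $\nu_1,\dots,\nu_d$ of $U$ successively, and let $\psi_1,\dots,\psi_d$ be the Gram--Schmidt basis of $X$. Lemma~\ref{lem:endpoint} gives $|\partial\psi_l|^2\le120k$; for a repeated point, let $\omega_0$ tend to that point. Part (a) follows by Cauchy--Schwarz.

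The operator $D-\nu_l$ maps the $l$-th space of this chain into the previous one. So $A$ is triangular with diagonal entries $\nu_l$. For $n<l$ we have $\inprod{D\psi_l}{\psi_n}=[\partial\psi_l,\partial\psi_n]$, which has modulus at most $60k$. A Neumann series gives the resolvent bound.
\end{proof}
With $S=\emptyset$, part (b) applies to $D$ on $V_U$ for any $U\subset T$, with $dk\le K^2$.

\subsubsection{Size and position of the highest peak}
\begin{lem}
\label{lem:peak}
Let $|S|\le JL$, $\rho=Q_Sx\ne0$ and $\mu=\|\hat\rho\|_\infty$. Then $\norm\rho\le\gamma R\mu/64$, and $\mu$ is attained within distance $R^2-1$ of $T$.
\end{lem}
\begin{proof}
Use Lemma~\ref{lem:resolvent} with $U=T$ and $k=R$. If $\dist(\omega,T)\ge120KR$, then \eqref{eq:value} with $f=(A-\omega)^{-1}\rho$ gives
\begin{align}
\label{eq:tail}
|\hat\rho(\omega)|^2\le CKR\,\frac{|u_S(\omega)|^2}{\dist(\omega,T)^2}\norm\rho^2.
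\end{align}
By the second bound in \eqref{eq:endpoint}, $\int_{|\omega-\nu|\ge d}|u_S(\omega)|^2|\omega-\nu|^{-2}d\omega\le C/d$ for $d\ge R$. So, for $d\ge120KR$,
\begin{align*}
\pi\norm\rho^2\le2Kd\mu^2+CK^2R\norm\rho^2/d.
\end{align*}
Taking $d$ to be a large multiple of $K^2R$ gives $\norm\rho^2\le CK^3R\mu^2$. Insert this and $|u_S|^2\le120R$ in \eqref{eq:tail}. It follows that $|\hat\rho(\omega)|\le\mu/2$ when $\dist(\omega,T)\ge CK^2R^{3/2}$. Both claims now follow from \eqref{eq:parameters}.
\end{proof}

\subsubsection{Endpoint values away from earlier batches}
\begin{lem}
\label{lem:smooth}
Let $S$ be a sum of at most $J$ batches with distinct centres $s_j$. If $|s-s_j|\ge L/25$ for all $j$, then
\begin{align*}
|u_S(s)|^2\le CRJ^{3/2}L^{-1/4}.
\end{align*}
\end{lem}
\begin{proof}
Let $S'$ consist of the centres, each with multiplicity $L$. The function $(P_S-P_{S'})a_s$ lies in $V_{S+S'}$ and has norm at most $1/R$ by Lemma~\ref{lem:division}(b). Lemma~\ref{lem:resolvent}(a) gives $|u_S(s)-u_{S'}(s)|\le11$. We may therefore assume $S=S'$, and we drop the subscript $S$.

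Let $V_j^-$ and $V_j^+$ be the spaces obtained from $V$ by changing the multiplicity of $s_j$ to $L-1$ and $L+1$. Choose unit vectors $\psi_j^-\in V\ominus V_j^-$ and $\psi_j^+\in V_j^+\ominus V$. Then $|\partial\psi_j^\pm|^2\le120R$. For $v\in V$, only the coefficients of the functions $v_j=t^{L-1}a_{s_j}$ contribute to $Q(tv)$. The coefficient of $v_j$ vanishes on $V_j^-$. Hence there are scalars $\kappa_j$ with
\begin{align}
\label{eq:ladder}
QtP=\sum_j\kappa_j\langle\,\cdot\,,\psi_j^-\rangle\psi_j^+.
\end{align}

To bound $\kappa_j$, solve $(D-s_j)g=\psi_j^+$ with $\partial g=0$, as in Lemma~\ref{lem:division}. Then $g\perp V_j^-$, and
\begin{align*}
\kappa_j\langle v_j,\psi_j^-\rangle=\langle tv_j,\psi_j^+\rangle=\inprod{(D-s_j)(tv_j)}g=-iL\langle v_j,\psi_j^-\rangle\langle\psi_j^-,g\rangle.
\end{align*}
Since $\langle v_j,\psi_j^-\rangle\ne0$, we get $|\kappa_j|\le L\norm g$. Let $W$ be the transform of $\psi_j^+$, which has a zero of order at least $L$ at $s_j$. H\"older's inequality and Lemma~\ref{lem:division}(a) give
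\begin{align*}
\pi\norm g^2=\int\frac{|W|^2}{|\omega-s_j|^2}\le\Big(\int|W|^2\Big)^{1-1/L}\Big(\int\frac{|W|^2}{|\omega-s_j|^{2L}}\Big)^{1/L}\le\pi\Big(\frac{2e}L\Big)^2.
\end{align*}
Thus $|\kappa_j|\le2e$.

Next, $(D-s_j)\psi_j^\pm\in V$ and $(D-s_j)V\subset V_j^-$. Integration by parts for the pair $Qa_\omega,\psi_j^\pm$ therefore gives
\begin{align}
\label{eq:coefficient}
(\omega-s_j)\langle a_\omega,\psi_j^\pm\rangle=[u(\omega),\partial\psi_j^\pm].
\end{align}
We have $u'(\omega)=i\,\partial(Qta_\omega)$ and $Qt=tQ+QtP-PtQ$. Substituting \eqref{eq:ladder}, its adjoint and \eqref{eq:coefficient}, we obtain
\begin{align*}
u'=Mu,\qquad M(\omega)=\begin{pmatrix}i&0\\0&-i\end{pmatrix}+\sum_j\frac{A_j}{\omega-s_j},\qquad\norm{A_j}\le CR.
\end{align*}
For $|\omega-s|\le L/50$ this gives $\norm M\le CJ^2$ and $\norm{M'}\le CJ^2/L$.

It remains to show that a solution of this equation cannot have a narrow spike. Put $\ell=\sqrt L/J$, $\theta=J^3/\sqrt L$ and $I=[s-\ell,s+\ell]$. Let $p$ be the characteristic polynomial of $M(s)$. By the Cayley--Hamilton theorem, $\norm{p(M(\omega))}\le CJ^4\ell/L=C\theta$ on $I$. Hence, on $I$,
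\begin{align*}
|p(d/d\omega)u|=|(p(M)+M')u|\le C\theta|u|.
\end{align*}
Take a smooth cutoff $\chi$ supported in $I$, with $\chi(s)=1$ and $|\chi^{(n)}|\le C\ell^{-n}$ for $n\le2$, and let $w=\chi u$. The terms of $p(d/d\omega)w$ containing derivatives of $\chi$ are at most $C(J^2/\ell+\ell^{-2})|u|\le C\theta|u|$. By \eqref{eq:endpoint}, $\int_I|u|^2\le CR$. Fourier inversion and Cauchy--Schwarz now give
\begin{align*}
|u(s)|^2\le C\int\frac{d\xi}{\theta^2+|p(i\xi)|^2}\;\int\big(\theta^2|w|^2+|p(d/d\omega)w|^2\big)d\omega\le C\theta^{-3/2}\cdot\theta^2R.
\end{align*}
Here we used $|p(i\xi)|\ge\min_\lambda|\xi-\im\lambda|^2$, where $\lambda$ runs over the two roots of $p$. Since $\theta^{1/2}=J^{3/2}L^{-1/4}$, the lemma follows.
\end{proof}

\subsubsection{Effect of a new batch}
\begin{lem}
\label{lem:batch}
Let $S$ be any real multiset, $Z$ a batch with centre $s$, $U\subset T$ and $g\in V_U$.

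(a) If $|\nu-s|\le L/25$ for all $\nu\in U$, then $\norm{Q_Zg}\le2^{-L}\norm g$. Likewise, $\norm{Q_Za_\omega}\le2^{-L}$ for every real $\omega$ with $|\omega-s|\le L/25$.

(b) If $|\nu-s|\ge L/50$ for all $\nu\in U$, then $f=(D-s)^{-1}g\in V_U$ satisfies
\begin{align*}
\norm{Q_{S+Z}f}\le\frac{20K}L\|\widehat{Q_Sg}\|_\infty+C2^{-L}\norm g.
\end{align*}
\end{lem}
\begin{proof}
By modulation assume $s=0$. Write $p=p_Z$ and $g=\sum_Ug_\nu a_\nu$. For a unit vector $v\perp V_Z$, Lemma~\ref{lem:division} gives $\hat v=p\hat v_1$ with $\norm{v_1}\le(2e/L)^L$.

In case (a), $\inprod vg=\inprod{v_1}{p(D)g}$. By Lemma~\ref{lem:resolvent}(b), each factor of $p(D)$ has norm at most $L/25+1+60K^2\le L/20$ on $V_U$. So $|\inprod vg|\le(e/10)^L\norm g$. The same argument applies to $g=a_\omega$.

In case (b), take $v\perp V_{S+Z}$, so that $\hat v_1$ vanishes on $S$. We must bound $\inprod vf=\sum_U\bar g_\nu\hat v(\nu)/\nu$. Put $d=L/100$, $b=L^2/(400K)$, $\sinc\xi=\xi^{-1}\sin\xi$ and
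\begin{align*}
\eta(\zeta)=\frac1\zeta\Big(1-\prod_{\nu\in U}\big(1-\sinc^2(b/\zeta-b/\nu)\big)\Big).
\end{align*}
This function is analytic for $\zeta\ne0$, vanishes at infinity, and satisfies $\eta(\nu)=1/\nu$ on $U$. For real $\zeta$ the outer bracket lies in $[0,1]$ and is at most the sum of the $\sinc^2$ terms. The substitution $\xi=1/\omega$ thus gives
\begin{align}
\label{eq:eta}
\int_\real|\eta|^2\le\pi K/b=\pi(20K/L)^2.
\end{align}
On the circle $|\zeta|=d$, the bound $|\sinc\xi|\le e^{|\im\xi|}$ gives $|\eta|\le2^{K+1}e^{L/2}/d\le e^L/d$.

Define the polynomial, of degree less than $L$,
\begin{align*}
q(\omega)=\frac1{2\pi i}\oint_{|\zeta|=d}\eta(\zeta)\frac{p(\omega)-p(\zeta)}{\omega-\zeta}\,d\zeta.
\end{align*}
For $|\omega|\le2d$ we have $|q(\omega)|\le e^LL(3d)^{L-1}$. For $|\omega|\ge2d$, Cauchy's formula gives
\begin{align}
\label{eq:walsh}
p(\omega)\eta(\omega)-q(\omega)=\frac1{2\pi i}\oint_{|\zeta|=d}\frac{\eta(\zeta)p(\zeta)}{\omega-\zeta}\,d\zeta,
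\end{align}
which has modulus at most $(2ed)^L$. Note that $(3ed)^L\norm{v_1}\le(6e^2/100)^L\le2^{-L}$. Hence $q\hat v_1$ differs from $\eta\hat v\,1_{|\omega|\ge2d}$ by at most $C2^{-L}$ in $L^2(\real)$.

By the Paley--Wiener theorem, $q\hat v_1=\hat w$ for some $w\in L^2[-1,1]$. Since $\hat w$ vanishes on $S$, we have $\inprod wg=\inprod w{Q_Sg}$. Plancherel's identity, Cauchy--Schwarz and \eqref{eq:eta} now give
\begin{align*}
|\inprod wg|\le\frac{20K}L\|\widehat{Q_Sg}\|_\infty+C2^{-L}\norm g.
\end{align*}
Finally, evaluating \eqref{eq:walsh} at the points of $U$ shows that
\begin{align*}
\inprod vf-\inprod wg=\frac1{2\pi i}\oint_{|\zeta|=d}\eta(\zeta)p(\zeta)\inprod{v_1}{(D-\bar\zeta)^{-1}g}d\zeta.
\end{align*}
The resolvent on $V_U$ has norm at most $2/d$ by Lemma~\ref{lem:resolvent}(b). So this difference is also at most $C2^{-L}\norm g$.
\end{proof}

\subsubsection{Success at one iteration}
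\begin{lem}
\label{lem:success}
Let $\norm x=1$, and let $S$ be a sum of fewer than $J$ batches with distinct centres. Put $\rho=Q_Sx$ and $\mu=\|\hat\rho\|_\infty$. Suppose that $\mu\ge\epsilon/R$, and that $Z$ is a batch whose centre satisfies $|\hat\rho(s)|\ge\gamma\mu/4$. Then $s$ is farther than $L/25$ from all earlier centres, and there is a nonzero $f\in V_T$ with
\begin{align}
\label{eq:success}
\norm{Q_Sf}\ge\frac\epsilon{R^2}\norm f,\qquad\norm{Q_{S+Z}f}\le\frac12\norm{Q_Sf}.
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:parameters}, $2^{-L}\le(\epsilon/R)^7$. Every term of the form $CK2^{-L}$ below is therefore at most $\gamma\mu/L$. In particular $\norm{Q_Sa_s}\ge|\hat\rho(s)|>2^{-L}$, and Lemma~\ref{lem:batch}(a) gives the first claim.

Choose a circle about $s$, with radius between $L/50$ and $L/25$, whose distance from $T$ is at least $L/(200K)$. Write $x=x_{\rm in}+x_{\rm out}$ according to whether the frequencies lie inside or outside it. Integrating the resolvent of $D$ on $V_T$ around the circle, and using Lemma~\ref{lem:resolvent}(b), gives $\norm{x_{\rm in}}\le16K$. Hence $\norm{x_{\rm out}}\le17K$.

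Suppose first that $\norm{Q_Sx_{\rm in}}\ge\gamma\mu/8$. Lemma~\ref{lem:batch}(a) gives $\norm{Q_{S+Z}x_{\rm in}}\le16K2^{-L}$. So $f=x_{\rm in}$ satisfies \eqref{eq:success}.

Otherwise, the transform of $Q_Sx_{\rm out}$ has modulus at most $2\mu$ on $\real$ and at least $\gamma\mu/8$ at $s$. Let $f=(D-s)^{-1}x_{\rm out}$. Then $\norm f\le1700K/L\le1$ by Lemma~\ref{lem:resolvent}(b), and Lemma~\ref{lem:batch}(b) gives
\begin{align*}
\norm{Q_{S+Z}f}\le41K\mu/L.
\end{align*}
On the other hand, \eqref{eq:value}, Lemma~\ref{lem:resolvent}(a) and Lemma~\ref{lem:smooth} give
\begin{align*}
\frac{\gamma\mu}8\le|\partial Q_Sf|\,|u_S(s)|\le C\sqrt{KR}\,\sqrt{RJ^{3/2}L^{-1/4}}\,\norm{Q_Sf}\le CK^{1/2}J^{7/4}L^{7/8}\norm{Q_Sf}.
\end{align*}
Since $L^{1/8}\ge C_*^{1/8}K^{3/2}J^{7/4}/\gamma$, we obtain $\norm{Q_Sf}\ge82K\mu/L$. Both inequalities in \eqref{eq:success} follow.
\end{proof}

\subsubsection{Overall success}
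Let $S=T^{j-1}$, $\rho_j=Q_Sx$, $\mu_j=\|\hat\rho_j\|_\infty$ and $\delta=\delta_R$. The residual is
\begin{align*}
\bm r^{j-1}=\Psi\rho_j-\Pi_S\Psi\rho_j+\Pi_S^\perp\bm e.
\end{align*}
On each space in the definition of $\delta_R$ we have $|\inprod{\Psi f}{\Psi g}-\inprod fg|\le\delta\norm f\norm g$. As $\rho_j\perp V_S$, this gives $\norm{\Pi_S\Psi\rho_j}\le\delta\norm{\rho_j}/\sqrt{1-\delta}$. Also $\Pi_S^\perp\bm\phi_\omega\in\Psi V_{S+\{\omega\}}$. Therefore
\begin{align}
\label{eq:transfer}
|c_j(\omega)-\hat\rho_j(\omega)|\le3\delta\norm{\rho_j}+2\norm{\bm e}_*\qquad(\omega\in\Omega).
\end{align}
Similarly, $\Psi(x-x^J)=\Pi_{T^J}^\perp\Psi\rho_j-\Pi_{T^J}\bm e$ for every $j\le J$, so
\begin{align}
\label{eq:final}
\norm{x-x^J}\le2\norm{\rho_j}+2\norm{\bm e}_*.
\end{align}
This settles the case $x=0$, and we normalize $\norm x=1$.

Suppose, for a contradiction, that
\begin{align}
\label{eq:large}
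\mu_j\ge\epsilon/R+16\norm{\bm e}_*/\gamma\qquad\text{for all }j\le J.
\end{align}
By Lemma~\ref{lem:peak} and $\delta\le1/R$, the right side of \eqref{eq:transfer} is then at most $\gamma\mu_j/4$. By Lemmas~\ref{lem:peak} and~\ref{lem:bernstein} and \eqref{eq:model}, some point of $\Omega$ has $|\hat\rho_j|\ge3\mu_j/4$. Thus $\max_\Omega|c_j|\ge\mu_j/2$, and the centre $s$ of $Z^j$ satisfies $|\hat\rho_j(s)|\ge\gamma\mu_j/4$. By induction, Lemma~\ref{lem:success} applies at every iteration. Its first claim keeps the batches disjoint and their centres distinct.

Let $H_j$ be the operator on $V_T$ whose quadratic form is
\begin{align*}
\norm{Q_{T^j}f}^2+\epsilon^2R^{-4}\norm f^2.
\end{align*}
Then $H_j\preceq H_{j-1}$. By \eqref{eq:success}, the ratio of the two forms is at most $5/8$ at some $f$. Hence $\det H_j\le\frac58\det H_{j-1}$. All eigenvalues lie between $\epsilon^2R^{-4}$ and $2$, so
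\begin{align*}
J\le\frac{K\log(2R^4/\epsilon^2)}{\log(8/5)}<11K\log(R/\epsilon).
\end{align*}
This contradicts \eqref{eq:parameters}.

Thus \eqref{eq:large} fails for some $j\le J$. For that $j$, Lemma~\ref{lem:peak} gives $\norm{\rho_j}\le\epsilon/64+R\norm{\bm e}_*/4$, and \eqref{eq:final} proves \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}
Consider the following limiting iteration. Let $S_0=\emptyset$, and put $b_j(\omega)=\langle\Pi^\perp_{S_{j-1}}\bm y,\Psi a_\omega\rangle$. Let $s_j$ maximize $|b_j|$ on $[-B,B]$, and obtain $S_j$ by adding $s_j$ with multiplicity $L$. We claim that for almost every $\bm y$, each $b_j$ with $j\le J$ is nonzero and $|b_j|$ has a unique maximizer. Consider the first $j$ at which this fails. The points $s_1,\dots,s_{j-1}$ are then distinct.

If $b_j\equiv0$, the projection of $\bm y$ onto the span of all $\Psi a_\omega$ lies in $\Psi V_{S_{j-1}}$. That span has real dimension at least $2R$. The union of all possible spaces $\Psi V_{S_{j-1}}$ is smoothly parametrized by $(2L+1)(j-1)<2R$ real variables. So these $\bm y$ form a null set.

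Otherwise there are two maximizers $s_j\ne s_j'$. Fix which of the $j+1$ points $s_1,\dots,s_j,s_j'$ equal $\pm B$, and let $n$ be the number of the others. At each of the $j+1$ points, consider the value $v$ and derivative $v'$ of the corresponding function $b_l$. These are $2(j+1)$ independent complex linear functionals of $\bm y$. Indeed, since $L\ge2$, functionals from different iterations are represented by orthogonal vectors. Those from one iteration are independent because $\delta_R<1$.

All values $v$ are nonzero. The $n$ interior points satisfy $\re(\bar vv')=0$, and the tie gives $|b_j(s_j)|^2=|b_j(s_j')|^2$. These $n+1$ real equations have independent differentials in $\bm y$. On the open set where the points are distinct and the values are nonzero, they define a submanifold of $\cplx^m\times\real^n$ of dimension $2m-1$. Its projection to $\cplx^m$ is null. This proves the claim.

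Fix $\bm y$ outside these null sets and let $h\to0$. Suppose that the frequencies selected at each iteration $l<j$ converge to $s_l$. Divided differences of $a_\omega$ within each group converge uniformly to a basis of $V_{S_{j-1}}$, on which $\Psi$ is injective. Hence $c_j\to b_j$ uniformly on $[-B,B]$. As $s_j$ is the unique maximizer and $N$ is fixed, all points of $\Gamma^j$ converge to $s_j$. By induction this holds for all $j\le J$. For small $h$, each $\Gamma^j$ therefore has diameter at most $R^{-2}$, and it contains a grid maximizer of $|c_j|$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sampling}}
\label{app:sampling}
It suffices to consider multisets of size exactly $R$. Let $\mathcal N_w$ be the family of such multisets in a $w$-net of $[-B,B]$. It can be chosen with at most $(2B/w+2)^R$ members. Given $g\in V_S$, round $S$ to $S'\in\mathcal N_w$ and put $g'=P_{S'}g$. Lemmas~\ref{lem:division}(b) and~\ref{lem:sup} give, for any sample times,
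\begin{align}
\label{eq:net}
\norm{g-g'}\le2Rw\norm g,\qquad\norm{\Psi(g-g')}\le2\pi R^2w\norm g.
\end{align}

By Lemma~\ref{lem:sup}, an orthonormal basis of $V_{S'}$ satisfies $\sum_l|\psi_l(t)|^2\le(\pi R/2)^2$. By Lemma~\ref{lem:chernoff}, $\Psi$ has distortion at most $1/(2R)$ on $V_{S'}$, except with probability $2Re^{-cm/R^4}$. Take $w=c/R^3$. A union bound over $\mathcal N_w$ and \eqref{eq:net} prove the first assertion.

For the second, take $w=c/(R^3\sqrt m)$. Then \eqref{eq:net} gives
\begin{align*}
\norm{\bm e}_*\le2\max_{S'\in\mathcal N_w}\norm{\Pi_{S'}\bm e}+\norm{\bm e}/\sqrt m.
\end{align*}
For a fixed projection $\Pi$ of rank $d$, the chi-square tail bound gives $\norm{\Pi\bm e}^2\le C\sigma^2(d+v)/m$ with probability at least $1-e^{-v}$. Apply this to every $\Pi_{S'}$ and to the identity, with $v=CR\log(BRm/\beta)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:single}}
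\label{app:single}
The functions $a_{\pi l}$, $l\in\mathbb Z$, form an orthonormal basis, and $\inprod x{a_{\pi l}}=(-1)^l/(\pi(\frac12-l))$. Select the frequencies $\pi l$ in increasing order of the keys $(|l|+1)(1+\theta_l)$, with $\theta_l$ as in Lemma~\ref{lem:disc}. The keys are distinct because the golden ratio is irrational.

Suppose $j$ frequencies have been selected and the next key is $n$. Let $\mathcal U$ be the set of unselected indices. It contains every $l$ with $|l|+1\ge n$ and no $l$ with $|l|+1\le n/2$. Hence $1\le n\le j+3$, and $|l-\frac12|\ge n/8$ on $\mathcal U$. The function $\rho=Q_{T^j}x$ therefore satisfies
\begin{align*}
c/n\le\norm\rho^2\le C/n.
\end{align*}
This gives the stated lower bound, since $\norm{x-x^j}\ge\norm\rho$. The next frequency lies in $\Omega$, and $|\hat\rho|\ge1/(\pi n)$ there.

We show that $\|\hat\rho\|_\infty\le C/n$. With $b_l=1_{\mathcal U}(l)/(\frac12-l)$,
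\begin{align*}
\hat\rho(\pi\lambda)=\frac{\sin\pi\lambda}{\pi^2}\sum_l\frac{b_l}{\lambda-l}.
\end{align*}
Let $l_0$ be an integer nearest to $\lambda$. The term $l=l_0$ contributes $O(1/n)$. So do the terms with $|l-l_0|>n$, by Cauchy--Schwarz. In the other terms, replacing $\lambda$ by $l_0$ in the denominator costs $O(1/n)$. It remains to bound
\begin{align}
\label{eq:hilbert}
\sum_{1\le d\le n}\frac{b_{l_0+d}-b_{l_0-d}}d.
\end{align}

Write $b_l=\beta(l)1\{\theta_l\ge\alpha(l)\}$. Here $\alpha(l)$ is $n/(|l|+1)-1$ clipped to $[0,1]$, and $\beta(l)=1/(\frac12-l)$ for $|l-\frac12|\ge n/8$, extended linearly in between. Then $|\beta|\le8/n$, and $\alpha$ and $\beta$ have Lipschitz constants $O(1/n)$ and $O(1/n^2)$. By Lemma~\ref{lem:disc}, for either sign and $d\le n$,
\begin{align*}
\sum_{v=1}^db_{l_0\pm v}=d\,\beta(l_0)(1-\alpha(l_0))+O\Big(\frac{\log2d}n+\frac{d^2}{n^2}\Big).
\end{align*}
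The main terms cancel in the difference, so summation by parts bounds \eqref{eq:hilbert} by $C/n$.

The derivation of \eqref{eq:transfer} does not use \eqref{eq:parameters}. It shows that $c_{j+1}$ differs from $\hat\rho$ on $\Omega$ by at most $C/(R\sqrt n)$, which is at most $1/(2\pi n)$ for large $R$. Every selection is thus $\gamma_0$-peaked for an absolute constant $\gamma_0$.\hfill$\square$

\end{document}
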